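# NONPARAMETRIC INFERENCE FOR A DIAGNOSTIC CUTOFF FROM SPURIOUS CROSSINGS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hsieh and Turnbull (1992) estimate the cutoff that maximizes Youden's index by the median of the points where two kernel density estimates cross. At their bandwidths there is eventually only one such point. We ask what the median does when there are many. We assume sample sizes of order $n$, a smooth, symmetric, exponentially decaying kernel with a common bandwidth $h$, and densities of Hölder order $s>1$ that cross once, transversally and at positive height. For $n^{-1}\log n\ll h\ll n^{-1/3}$ the number $N$ of crossings diverges and their median is asymptotically normal. Its standard error has order $(h/n)^{1/4}$, so it falls as smoothing is reduced. Asymptotically it is $h\sqrt N$ times a constant that depends only on the kernel. For every given $s$, a fixed linear combination of such medians attains the optimal rate $n^{-s/(2s+1)}$. The crossings alone yield asymptotic confidence intervals whose length is arbitrarily close to that order.

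*Key words and phrases:* Confidence interval, crossing point, double descent, Edgeworth expansion, kernel density estimate, Rice formula, sign test, undersmoothing, Youden index.

## 1. Introduction

Let a diagnostic score have distribution function $F$ and density $f$ among healthy subjects, and $G$ and $g$ among diseased subjects. Youden (1950) rates a cutoff $x$ by $F(x)-G(x)$. If $\Delta=g-f$ changes sign once, from negative to positive, the best cutoff is the crossing point $\theta$. We observe independent samples $X_1,\dots,X_m$ from $f$ and $Y_1,\dots,Y_n$ from $g$, and look for $\theta$ in a fixed interval $[a_0,b_0]$. For constants $s>1$ and $K>1$ we assume:

**(A1)** $f,g\le K$. On $[a_0-1/K,\,b_0+1/K]$ their derivatives up to order $\lceil s\rceil-1$ are bounded by $K$, and the last of these is Hölder continuous with exponent $s+1-\lceil s\rceil$ and constant $K$.

**(A2)** $\theta\in[a_0+1/K,\,b_0-1/K]$, $f(\theta)=g(\theta)\ge1/K$, and $\Delta(x)/(x-\theta)\ge1/K$ on $[a_0,b_0]\setminus\{\theta\}$.

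**(A3)** $r=n/m\in[1/K,K]$.

The pair $(f,g)$ may vary with $n$, so our limit theorems hold uniformly over this class. Put

$$f_m(x)=\frac1{mh}\sum_{j=1}^m k\Big(\frac{x-X_j}h\Big),\qquad g_n(x)=\frac1{nh}\sum_{j=1}^n k\Big(\frac{x-Y_j}h\Big).$$

We call the solutions $x_1<\dots<x_N$ of $f_m=g_n$ in $[a_0,b_0]$ the *crossings*. Hsieh and Turnbull (1992, equation (10)) define

$$\tilde\theta(h)=\operatorname{median}\{x_1,\dots,x_N\}.\tag{1}$$

If $N$ is zero or infinite, any value may be assigned. They then show that at their bandwidths the crossing is eventually unique, so the median serves only to make the definition complete.

We ask how (1) behaves at smaller bandwidths, where noise produces many crossings. The answer is that the median then does the smoothing which the kernel no longer does. Section 2 treats $nh^3$ bounded away from zero, where the random error grows to order $n^{-1/3}$ as $h$ decreases. Section 3 contains the main result, for $nh^3\to0$ and $nh/\log n\to\infty$. There the random error falls again and can be estimated by counting the crossings. The bias has an expansion in powers of $1/(nh)$, as far as the smoothness of $f$ and $g$ allows. This gives optimal rates, and confidence intervals that need no estimate of $f(\theta)$ or $\Delta'(\theta)$, for every given $s>1$. Section 4 discusses the Gaussian kernel. Proofs are in the Appendix. Throughout, "bias" and "standard error" refer to the centering and scale in a limit law.

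Several other analyses of this problem are available. The maximizer of the empirical version of $F-G$ converges at rate $n^{-1/3}$ (Hsieh and Turnbull 1992), and Merkl and Mohammadi (2007) give lower bounds on that scale. Fluss, Faraggi and Reiser (2005) compare estimators by simulation. Müller (1985) studies kernel estimators of zeros at conventional bandwidths. Hall and Kang (2005, Theorem 2.1) allow all bandwidths $n^{-\beta}$, $0<\beta<1$, but study the rule that classifies by the sign of $g_n-f_m$. Its excess risk is generically of order $(nh)^{-1}+h^4$, which has a single minimum. Dette, Neumeyer and Pilz (2006) resolve multiple crossings differently, through the measure of a level set. Deng, Han and Zhang (2021) obtain pivotal intervals in isotonic regression from the lengths of the constant pieces of the estimate, and our use of $N$ is in the same spirit.

The closest work in technique concerns the expected number of modes of an undersmoothed density estimate. See Mammen, Marron and Fisher (1992), and Geshkovski, Rigollet and Sun (2024), who combine Rice's formula with an Edgeworth expansion. Biermé and Desolneux (2012) study mean crossing counts of shot noise, and Cuzick (1976) proves a central limit theorem for the zeros of a stationary Gaussian process. Mason and Polonik (2009) use Poissonization to prove one for plug-in level sets. The idea that noise can help recover a signal from signs is known as dithering (Masry and Cambanis 1981). We know of no earlier limit theory for (1) with a diverging number of crossings.

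## 2. The estimator when crossings are few

We impose the following conditions on the kernel and bandwidth.

**(B1)** $k$ is even, $\int k=1$, $k\in C^2$ with $k''$ absolutely continuous, and $|k^{(l)}(y)|\le Ce^{-|y|}$ almost everywhere for $0\le l\le3$.

**(B2)** $h\to0$ and $nh/\log n\to\infty$.

The Gaussian and triweight kernels satisfy (B1). Write

$$I=\int k^2,\qquad \omega^2=\frac1I\int k'^2,\qquad a=\Delta'(\theta),\qquad \sigma^2=(1+r)f(\theta)I,$$

$$w=\frac{\sigma}{a\sqrt{nh}},\qquad T=\frac wh\asymp(nh^3)^{-1/2}.$$

Thus $w$ is roughly the distance from $\theta$ at which $\Delta$ equals the standard deviation of its estimate. Let $W$ be a two-sided Brownian motion and put $\xi(t)=I^{-1/2}\int k(t-y)\,dW(y)$. This stationary process has covariance $R=k*k/I$.

**Theorem 2.1.** *Assume (A1)–(A3), (B1) and (B2).*

1. *If $T\to0$, then $P(N=1)\to1$ and $(\tilde\theta(h)-\bar\theta)/w\Rightarrow\mathcal N(0,1)$, for a nonrandom $\bar\theta=\theta+O(h^{\min(s,2)})$. If $s>2$,*
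$$\bar\theta=\theta-\frac{h^2\Delta''(\theta)}{2a}\int y^2k(y)\,dy+o(h^2).$$
2. *If $T\to T_0\in(0,\infty)$, then $(\tilde\theta(h)-\theta)/h$ converges in distribution to the median of the finite set $\{t:\xi(t)+t/T_0=0\}$.*

Part 1 is essentially Theorem 3.2 of Hsieh and Turnbull, and is included for comparison.

## 3. The estimator when crossings are many

### 3.1 Estimation of θ

We first give a heuristic account of the case $T\to\infty$. Near $\theta+wu$, and on the scale $h$, the standardized difference $g_n-f_m$ resembles $u+\xi$. The zeros of that process have intensity $(\omega/\pi)e^{-u^2/2}$. The crossings should therefore form a normal cloud with standard deviation $w$, containing a number of points of order $T$. Crossings several bandwidths apart are nearly independent, so their median should have a random error of order $w/\sqrt T=\sqrt{hw}$. Asymmetry of the cloud should produce a bias of order $w^2$.

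To remove the bias we extrapolate over bandwidths, as Schucany and Sommers (1977) did for density estimates. For a fixed integer $p\ge1$ put

$$\tilde\theta_p=\sum_{\nu=1}^pc_\nu\,\tilde\theta(h/\nu),\qquad c_\nu=(-1)^{\nu-1}\binom p\nu .\tag{2}$$

Thus $\tilde\theta_1$ is (1), and $\tilde\theta_2=2\tilde\theta(h)-\tilde\theta(h/2)$. The symbol $N$ always denotes the number of crossings at bandwidth $h$.

The limiting variance involves the processes $\xi_\nu(t)=I^{-1/2}\int\nu k(\nu(t-y))\,dW(y)$. Define

$$J_{\nu\nu'}(t)=\frac{E\big[\,|\xi_\nu'(0)\xi_{\nu'}'(t)|\ \big|\ \xi_\nu(0)=\xi_{\nu'}(t)\big]}{\{2\pi\operatorname{var}(\xi_\nu(0)-\xi_{\nu'}(t))\}^{1/2}},$$

$$\chi_p=\sum_{\nu=1}^p\frac{c_\nu^2}{\sqrt\nu}+\frac1\omega\sqrt{\frac\pi2}\sum_{\nu,\nu'=1}^p\frac{c_\nu c_{\nu'}}{\nu\nu'}\int_{-\infty}^\infty\{J_{\nu\nu'}(t)-J_{\nu\nu'}(\infty)\}\,dt.\tag{3}$$

This constant depends only on $k$ and $p$. For $p=1$, the formula for the mean absolute product of two centered normal variables gives

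$$\chi_1=1+\frac{\sqrt2}{\pi\omega}\int_0^\infty\left\{\frac{\sqrt{A^2-B^2}+B\arcsin(B/A)}{\sqrt{1-R}}-\omega^2\right\}dt,\tag{4}$$

where $A=\omega^2-R'^2/\{2(1-R)\}$ and $B=-R''-R'^2/\{2(1-R)\}$.

**Theorem 3.1.** *Assume (A1)–(A3), (B1), (B2) and $nh^3\to0$. Fix $p\ge1$.*

1. *In probability, $N/T\to\omega\sqrt{2/\pi}$, and for each $u$ the proportion of crossings below $\theta+wu$ tends to $\Phi(u)$.*

2. *We have $0<\chi_p<\infty$, and there are nonrandom $\theta_{n,p}$ such that*
$$\frac{2\omega}{\pi}\cdot\frac{\tilde\theta_p-\theta_{n,p}}{h\sqrt{\chi_pN}}\ \Rightarrow\ \mathcal N(0,1).\tag{5}$$

3. *There are bounded coefficients $b_j$, depending only on $f,g,k$ and $r$, such that*
$$\theta_{n,p}=\theta+\sum_{p\le j<s/2}\Big(\sum_{\nu=1}^pc_\nu\nu^j\Big)\frac{b_j}{(nh)^j}+O\big((nh)^{-s/2}+h\big).\tag{6}$$
*If $s>2$ then, with $f$, $g$ and their derivatives evaluated at $\theta$,*
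$$b_1=\frac{\sigma^2}{a^2}\left\{\frac{g'+rf'}{(1+r)f}-\frac{\Delta''}a\right\}+\frac{1-r}a\left\{\frac{\int k^3}{6\int k^2}-\frac{\int kk'^2}{2\int k'^2}\right\}.\tag{7}$$

4. *If $m=n$ and $g(\theta+y)=f(\theta-y)$ for all $y$, we may take $\theta_{n,p}=\theta$.*

By part 1, $h\sqrt N$ has exact order $(h/n)^{1/4}$, which dominates the term $O(h)$ in (6). With $s_p=\min(s,2p)$, the next result follows at once.

**Corollary 3.2.** *Under the conditions of Theorem 3.1,*

$$\tilde\theta_p-\theta=O_P\big((h/n)^{1/4}+(nh)^{-s_p/2}\big).$$

*In particular, if $2p\ge s$ and $h\asymp n^{-(2s-1)/(2s+1)}$, then $\tilde\theta_p-\theta=O_P(n^{-s/(2s+1)})$.*

**Remark 1.** Hsieh and Turnbull obtain this rate at $h\asymp n^{-1/(2s+1)}$, using a kernel whose order matches the smoothness, and report that it is locally asymptotically minimax. (Their $\gamma$ is $s+1$.) In Corollary 3.2 one nonnegative kernel serves for all $s$, and smoother densities call for *smaller* bandwidths. For $s\le2$ no extrapolation is needed.

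**Remark 2.** Fix $f$, $g$ and $r$, with $s>2$, $b_1\ne0$ and $\Delta''(\theta)\int y^2k\ne0$. Theorems 2.1 and 3.1 give the exact order of the error of (1) at every bandwidth $n^{-\beta}$, $0<\beta<1$, as shown in Table 1. There are two minima of order $n^{-2/5}$, at $\beta=1/5$ and $\beta=3/5$, separated by a maximum of order $n^{-1/3}$. This is the shape called double descent by Belkin et al. (2019).

*Table 1: Error of the median crossing at $h=n^{-\beta}$.*

| Range of $\beta$ | Dominant term | Order of error |
|---|---|---|
| $(0,1/5]$ | bias $h^2$ | $n^{-2\beta}$ |
| $[1/5,1/3]$ | noise $(nh)^{-1/2}$ | $n^{-(1-\beta)/2}$ |
| $[1/3,3/5]$ | noise $(h/n)^{1/4}$ | $n^{-(1+\beta)/4}$ |
| $[3/5,1)$ | bias $(nh)^{-1}$ | $n^{-(1-\beta)}$ |

The choice of the median matters. By Theorem 3.1(1), a randomly selected crossing has error of order $w$, which is $n^{-1/5}$ at $\beta=3/5$.

### 3.2 Confidence intervals for θ

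The scale in (5) contains no unknown quantity. Let $z=\Phi^{-1}(1-\alpha/2)$.

**Theorem 3.3.** *In addition to the conditions of Theorem 3.1, suppose that $n^{2s_p-1}h^{2s_p+1}\to\infty$. Then the coverage probability of*

$$\tilde\theta_p\pm z\,\frac{\pi h}{2\omega}\sqrt{\chi_pN}\tag{8}$$

*tends to $1-\alpha$, uniformly under (A1)–(A3). When $p=1$ the same is true of*

$$[x_l,\ x_{N+1-l}],\qquad l=\big\lfloor\tfrac12\big(N-z\sqrt{\chi_1N}\big)\big\rfloor.\tag{9}$$

If $2p\ge s$ and $h=\ell_n^4n^{-(2s-1)/(2s+1)}$, where $\ell_n\to\infty$ arbitrarily slowly, then (8) has length of order $\ell_nn^{-s/(2s+1)}$. Interval (9) is the usual sign-test interval for a median, applied to the crossings, with a dispersion correction $\chi_1$.

## 4. Application to the Gaussian kernel

For the standard normal kernel, $\omega^2=1/2$ and $R(t)=e^{-t^2/4}$. Numerical quadrature of (4), on which none of the proofs depends, gives $\chi_1\approx1.00$. Treating the crossings as an independent sample in (9) therefore gives almost exactly the nominal asymptotic level. The standard error of (1) is about $2.22\,h\sqrt N$.

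The corresponding asymptotic variance is $\frac12\pi^{3/2}\chi_1hw\approx2.8\,hw$. By Theorem 2.1, the single crossing obtained at the larger bandwidth $w$ has asymptotic variance $hw$. The biases of the two estimators are governed by different quantities. For $m=n$ and $s>2$, formula (7) becomes

$$b_1=-4If(\theta)^{3/2}a^{-3}(\sqrt g-\sqrt f)''(\theta),$$

whereas the conventional bias involves $(g-f)''(\theta)$.

Either range of bandwidths can thus be preferable for a fixed pair $(f,g)$. If $\log(g/f)$ is linear, the two leading biases coincide and conventional smoothing is more efficient. If instead $s\ge4$ and $(\sqrt g-\sqrt f)''(\theta)=0\ne(g-f)''(\theta)$, then (1) converges at rate $n^{-4/9}$ with $h=n^{-7/9}$. No bandwidth covered by Theorem 2.1 then improves on $n^{-2/5}$.

The design simulated by Hsieh and Turnbull, with equal sample sizes and normal densities of equal variance, falls under Theorem 3.1(4). The bias vanishes, and $h=(\log n)^2/n$ gives an error of order $(\log n/n)^{1/2}$. All these comparisons are asymptotic. We have not examined their accuracy in finite samples.

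## Appendix

Constants $C,c>0$ do not depend on $n$, on $(f,g)$ or on location. They may depend on the order of a moment or derivative. Inequalities are asserted for large $n$. A superscript $\circ$ means that the mean has been subtracted.

Put $\varepsilon=(nh)^{-1/2}$, so that $w=\sigma\varepsilon/a$ and $1/T\asymp h/\varepsilon$. Let

$$D(t)=(g_n-f_m)(\theta+ht)/(\sigma\varepsilon).$$

Choose $d\asymp h^{1/2}+(\varepsilon^2\log n)^{1/4}$ so that $M=d/h$ is an integer. Then $d\to0$, $M\to\infty$ and $M/T\ge c\varepsilon^{-1/2}$.

Let $\Delta_h=E(g_n-f_m)$. Taylor's formula and (B1) give, uniformly on $[a_0,b_0]$,

$$\Delta_h=\Delta+O(h^{\min(s,2)}),\qquad\Delta_h'=\Delta'+o(1).\tag{10}$$

We need two lemmas before proving Theorem 2.1.

**Lemma A1.** *(a) With probability tending to one, all crossings lie in $(\theta-d,\theta+d)$.*

*(b) For all $j$ and $q\ge2$, $E\int_j^{j+1}|D^{\circ(3)}|^q\le C$, and $E\sup_{[j,j+1]}|D^{\circ(l)}|^q\le C$ for $l\le2$.*

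*(c) If $|j_n|\le M$, then $D^\circ(j_n+\cdot)\Rightarrow\xi$ in $C^1$ on compact intervals.*

*Proof.* The derivatives of $f_m$ and $g_n$ are $O(n^2)$. Bernstein's inequality on a grid of mesh $n^{-3}$ therefore gives $\sup_{[a_0,b_0]}|g_n-f_m-\Delta_h|=O_P(\varepsilon\sqrt{\log n})$. With (10) and (A2), this proves (a).

For $l\le3$, $D^{\circ(l)}(t)$ is a sum of independent centered terms of size $O(\varepsilon)$ with bounded total variance. Rosenthal's inequality bounds all its moments. Part (b) follows because $\sup|\psi|\le\int(|\psi|+|\psi'|)$ on a unit interval.

These bounds give tightness in $C^1$. Since $hj_n\to0$, the covariances converge to $R$, and Lindeberg's theorem gives (c). ∎

For a $C^1$ function $Z$ on a compact interval, put $\|Z\|_{C^1}=\sup\max(|Z|,|Z'|)$. Let $\operatorname{gap}(Z)$ be the least of $\inf\max(|Z|,|Z'|)$ and the values of $|Z|$ at the two endpoints.

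**Lemma A2.** *(a) If $\|Z^\dagger-Z\|_{C^1}<\operatorname{gap}(Z)$, then $Z^\dagger$ and $Z$ have the same finite number of zeros, none at an endpoint.*

*(b) Let $Z$ be a random $C^2$ function on a unit interval. Suppose that $Z(t)$ and $(Z(t),Z'(t))$ have densities bounded by $C$, and that $E\sup(|Z'|+|Z''|)\le C$. Then $P(\operatorname{gap}(Z)\le x)\le C'\sqrt x$ for $0<x\le1$.*

*Proof.* Every convex combination of $Z$ and $Z^\dagger$ has only simple zeros and none at an endpoint. By the implicit function theorem their number is constant along the segment, which proves (a).

For (b), discard the event $\sup(|Z'|+|Z''|)>x^{-1/2}$, of probability at most $C\sqrt x$. If $|Z|,|Z'|\le x$ at some point, then $|Z|,|Z'|\le2x$ at a point of a fixed grid of size $O(x^{-3/2})$. This has probability $O(x^{-3/2}x^2)$. The endpoints contribute $O(x)$. ∎

In particular, the sum of $\xi$ and a linear function almost surely has only simple zeros, and none at a given point. On a compact interval, the number and locations of the zeros are continuous in $C^1$ at almost every such path.

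**Proof of Theorem 2.1.** By (10), $\Delta_h'=a+o(1)$ on $[\theta-d,\theta+d]$. So $\Delta_h$ has a unique zero $\bar\theta$ there, and $\bar\theta-\theta=-\Delta_h(\theta)/(a+o(1))$. Taylor's formula gives the stated expansions. In particular $\bar t=(\bar\theta-\theta)/h\to0$.

It follows that $|ED(t)|\ge|t|/(2T)$ for $1\le|t|\le M$. By Lemma A1(b), for an integer $L\ge1$,

$$P(D\text{ has a zero with }L\le|t|\le M)\le C\sum_{j\ge L}(T/j)^2\le CT^2/L.$$

If $T\to0$, take $L=1$. In probability, $TD(0)\to0$ and $TD'\to1$ uniformly on $[-1,1]$. With probability tending to one there is thus a single zero $\tilde t$, and

$$(\tilde t-\bar t)/T=-D^\circ(\bar t)(1+o_P(1))\Rightarrow\mathcal N(0,1).$$

If $T\to T_0$, then $D(t)\Rightarrow\xi(t)+t/T_0$ in $C^1[-L,L]$. The limit has only simple zeros, and tends to $\pm\infty$ as $t\to\pm\infty$ by the Borel–Cantelli lemma. Its zero set is therefore finite and nonempty. Apply the continuous mapping theorem and let $L\to\infty$. ∎

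**An auxiliary process.** From now on $T\to\infty$, so that $cn^{1/6}\le M\le n$. Let $\Pi_Y$ and $\Pi_X$ be independent Poisson processes on $[-2M,2M]$ with intensities $\varepsilon^{-2}g(\theta+hy)$ and $\varepsilon^{-2}r^{-1}f(\theta+hy)$. Let $\xi^*$ be an independent copy of $\xi$, and put

$$Z(t)=\frac\varepsilon\sigma\Big\{\sum_{y\in\Pi_Y}k(t-y)-r\sum_{y\in\Pi_X}k(t-y)\Big\}+n^{-5}\xi^*(t).$$

The last term ensures that $(Z(t),Z'(t))$ has a continuous density $\varphi_t$.

The total variation distance between the binomial$(n,x)$ and Poisson$(nx)$ laws is at most $x$ (Barbour and Hall 1984). We can therefore couple $\Pi_X$ and $\Pi_Y$ to equal the rescaled observations in $[\theta-2d,\theta+2d]$ with probability $1-O(d)$. The remaining observations contribute $O(ne^{-M})$ to $D$ and $D'$ on $[-M,M]$. Also $\|\xi^*\|_{C^1[-M,M]}=O_P(M)$. Hence

$$P\big(\|D-Z\|_{C^1[-M,M]}<n^{-3}\big)\to1.\tag{11}$$

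Lemma A1(b,c) also holds for $Z$, because the cumulants of order $q\ge2$ of $Z^{(l)}(t)$ are $O(\varepsilon^{q-2})$ and the covariances have the same limit. Let $\mu=EZ$. Since $\Delta$ is Lipschitz near $\theta$ and $\int k^{(l)}=0$ for $l\ge1$, we have, uniformly for $|t|\le M$,

$$\mu(t)=(1+o(1))\,t/T+O(1/T),\qquad\mu^{(l)}(t)=O(1/T)\quad(l=1,2,3).\tag{12}$$

We use Rice's formulas in the following forms (Azaïs and Wschebor 2009, Theorems 3.2 and 6.2). Let $V$ be a $C^1$ Gaussian map between spaces of equal dimension, with nondegenerate values and almost surely no degenerate zero. Its expected number of zeros is the integral of $E[|\det V'(t)|\mid V(t)=0]$ times the density of $V(t)$ at zero. For a real process with nondegenerate values at distinct pairs of points, the same integral for $(V(t),V(t'))$ gives the second factorial moment.

Conditionally on the Poisson points, $Z$ is Gaussian. Averaging Rice's formula shows that its zeros have intensity

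$$\lambda_n(t)=\int|y|\,\varphi_t(0,y)\,dy,\qquad|t|\le M.$$

Set $\lambda_n=0$ elsewhere, and let $e_n=\varepsilon^{s-1}+1/T$.

**Lemma A3.** *(a) For $|t|\le M$ the densities of $Z(t)$ and $(Z(t),Z'(t))$ are bounded by $C$. For every $q$, $\lambda_n(Tu)\le C(1+|u|)^{-q}$.*

*(b) Uniformly in real $u$,*

$$\lambda_n(Tu)=\frac\omega\pi e^{-u^2/2}\Big\{1+\sum_{1\le j<s-1}\varepsilon^jP_j(u)\Big\}+O\Big(\frac{e_n}{1+u^2}\Big).\tag{13}$$

*The polynomials $P_j$ have bounded coefficients depending only on $f,g,k,r$, and $P_j(-u)=(-1)^jP_j(u)$.*

*Proof.* Put $\kappa=(k,k')/\sigma$ and $|v|_\omega^2=v_1^2+\omega^2v_2^2$. The characteristic function of $(Z(t),Z'(t))$ is $e^{\Psi(v)}$, where

$$\Psi(v)=\varepsilon^{-2}\int_{-2M}^{2M}\Big[g(\theta+hy)\big(e^{i\varepsilon v\cdot\kappa(t-y)}-1\big)+\frac{f(\theta+hy)}r\big(e^{-ir\varepsilon v\cdot\kappa(t-y)}-1\big)\Big]dy-\frac{|v|_\omega^2}{2n^{10}}.$$

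For a unit vector $e$, the function $\psi=e\cdot(k,k')$ vanishes at infinity. It is not identically zero, since $k$ and $k'$ are orthogonal in $L^2$. By compactness of the circle, there are finitely many bounded intervals such that, for each $e$, $c\le|\psi'|\le C$ on one of them. Changing variables on that interval gives

$$\int_{-M}^M\{1-\cos(x\psi(y))\}\,dy\ge c\min(x^2,1).$$

Consequently

$$\operatorname{Re}\Psi(v)\le-c\min(|v|^2,nh)-cn^{-10}|v|^2.$$

Let $\Psi^\circ=\Psi-iv\cdot(\mu(t),\mu'(t))$. Each derivative of $\Psi^\circ$ of positive order is $O(1+|v|)$. For any multi-index $\beta$ and any $\Lambda\ge0$ we therefore have

$$\int_{|v|\ge\Lambda}|\partial^\beta e^{\Psi^\circ}|\,dv\le C\big(e^{-c\Lambda^2}+e^{-cnh}\big).\tag{14}$$

Here (B2) absorbs the powers of $n$ arising from $|v|^2>nh$. Fourier inversion and integration by parts give $\varphi_t(x)\le C(1+|x-(\mu(t),\mu'(t))|)^{-q}$ for every $q$. With (12), this proves (a).

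For (b), put $t=Tu$. Write $O^*(e_n)$ for a function which, together with each of its $v$-derivatives, is bounded by $Ce_n(1+|u|+|v|)^{q_0}$, with $q_0$ depending only on $s$. Expand the exponentials in $\Psi$, replace the argument $\theta+hy$ by $\theta+ht$, and extend the integrals to the line. The last two steps cost a factor $O((h+e^{-M})/\varepsilon)=O(1/T)$. We obtain

$$\Psi(v)=\sum_{1\le l<s+1}\frac{\varepsilon^{l-2}}{l!}\{g+(-1)^lr^{l-1}f\}(\theta+wu)\int(iv\cdot\kappa)^l+O^*(e_n).$$

Now expand $f$ and $g$ about $\theta$, with remainder $O(|\varepsilon u|^s)$. A term of degree $l$ in $v$ and $l'$ in $u$ carries the factor $\varepsilon^{l+l'-2}$. Since $\Delta(\theta)=0$,

$$\Psi(v)-iuv_1+\tfrac12|v|_\omega^2=\sum_{1\le j<s-1}\varepsilon^jQ_j(u,iv)+O^*(e_n),\tag{15}$$

where $Q_j$ is a real homogeneous polynomial of degree $j+2$.

Take $\Lambda=e_n^{-\delta}$ with $\delta>0$ small, and note that $\varepsilon\le e_n^{1/(s-1)}$. Then $\Lambda\le M/T$, and the right side of (15) and its $v$-derivatives are bounded on $|u|,|v|\le\Lambda$. On this region, exponentiation gives

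$$e^{\Psi(v)-iuv_1}=e^{-|v|_\omega^2/2}\Big\{1+\sum_{1\le j<s-1}\varepsilon^j\tilde Q_j(u,iv)+O^*(e_n)\Big\}.\tag{16}$$

Here $\tilde Q_1=Q_1$, and every monomial of $\tilde Q_j$ has degree congruent to $j$ modulo 2.

The gradient of (15) at $v=0$ shows that $(\mu(t)-u,\mu'(t))$ is bounded for $|u|\le\Lambda$. So (14) also applies to the left side of (16), and its right side is $O(e_n)$. Invert the Fourier transforms, integrating by parts $q$ times. For $|u|\le\Lambda$, the resulting approximation to $\varphi_t(0,y)$ has error at most

$$Ce_n(1+|u|)^{q_0}(1+|u|+|y|)^{-q}.$$

In this inversion $(iv_1)^l(i\omega v_2)^{l'}$ becomes the normal density multiplied by $H_l(-u)H_{l'}(y/\omega)$, where $H_l$ is the Hermite polynomial. Integration against $|y|$ removes the terms with odd $l'$. Taking $q$ large gives (13), with the stated parity, for $|u|\le\Lambda$.

For $|u|>\Lambda$, both $\lambda_n(Tu)$ and the main term of (13) are $O(|u|^{-2-1/\delta})=O(e_nu^{-2})$. ∎

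For $-M\le j<M$, let $N_j$ count the zeros of $Z$ in $[j,j+1)$, and put $\tau_j=(1+|j|/T)^{-1}$. Let $\mathcal F_j^L$ be generated by the Poisson points, and the Brownian increments defining $\xi^*$, in $[j-L,j+1+L]$.

**Lemma A4.** *(a) With probability tending to one, $D$ has exactly $N_j$ zeros in every $[j,j+1)$, $-M\le j<M$, and none at the endpoints.*

*(b) $\|N_j\|_3\le C\tau_j$.*

*(c) $\|N_j-E(N_j\mid\mathcal F_j^L)\|_2\le C\tau_je^{-cL}$ for $L\ge0$.*

*Proof.* Lemma A2(b) applies to $Z$ by Lemma A1(b), (12) and Lemma A3(a). The probability that some unit interval has gap at most $n^{-3}$ is $O(Mn^{-3/2})=o(1)$. Part (a) follows from (11) and Lemma A2(a).

For (b) we use an argument of the kind given by Nualart and Wschebor (1991). Divide $[j,j+1)$ into $l$ equal intervals. If $N_j>2l$, one of them contains three zeros, and by Rolle's theorem both $Z'$ and $Z''$ vanish somewhere in it. Let $H=\|Z'''\|_{L^8[j,j+1]}$. Hölder's inequality and two integrations show that, at the left endpoint of that interval,

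$$|Z'|\le Hl^{-15/8},\qquad|Z|\le Hl^{-23/8}.$$

Since $EH^{32}\le C$ and $\varphi_t\le C$,

$$P(N_j>2l)\le P(H>l^{1/8})+Cl\cdot l^{-14/8}\,l^{-22/8}\le Cl^{-7/2}.$$

Thus $\|N_j\|_{13/4}\le C$. Lemma A3(a) gives $EN_j\le C\tau_j^{27}$, and (b) follows from $\|N_j\|_3\le\|N_j\|_1^{1/27}\|N_j\|_{13/4}^{26/27}$.

For (c), resample everything outside $[j-L,j+1+L]$, obtaining $Z^\dagger$ and $N_j^\dagger$. On $[j,j+1]$, the process $Z-Z^\dagger$ and its first two derivatives are centered, with variances $O(e^{-2L})$. Hence $E\|Z-Z^\dagger\|_{C^1}\le Ce^{-L}$. Lemma A2 with $x=e^{-L/2}$ gives $P(N_j\ne N_j^\dagger)\le Ce^{-L/4}$. By the inequalities of Jensen and Hölder, the left side of (c) is at most

$$\|N_j-N_j^\dagger\|_2\le2\|N_j\|_3\,P(N_j\ne N_j^\dagger)^{1/6}.\qquad∎$$

**Proof of Theorem 3.1.** Apply the preceding construction at each bandwidth $h/\nu$, with the same $d$, the same Poisson points on the original scale, and independent Gaussian perturbations. Measure all distances in units of $h$, and include all the perturbations in $\mathcal F_j^L$.

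Let $N_{\nu j}$ count the zeros of the $\nu$th process in $[j,j+1)$. It is a sum of $\nu$ counts of the kind in Lemma A4, so it satisfies the same bounds. By (13), the intensity of these zeros at $Tu$ converges, uniformly in $u$, to

$$\rho_\nu(u)=\frac{\nu\omega}\pi e^{-u^2/(2\nu)},$$

which is the intensity of the zeros of $u+\xi_\nu$.

*Step 1: the number of crossings.* The fields $\mathcal F_j^L$ and $\mathcal F_{j'}^L$ are independent if $|j-j'|>2L$. Lemma A4(b,c) therefore gives

$$|\operatorname{cov}(N_{\nu j},N_{\nu'j'})|\le C\tau_j\tau_{j'}e^{-c|j-j'|}.\tag{17}$$

As $\sum\tau_j^2=O(T)$, every signed sum of the counts has variance $O(T)$. Chebyshev's inequality and (13) give

$$T^{-1}\sum_{j<Tu}N_{1j}\to\int_{-\infty}^u\rho_1\quad\text{in probability},\qquad-\infty<u\le\infty.$$

Part 1 follows from Lemmas A1(a) and A4(a).

*Step 2: the centering.* Let $t_\nu^*$ be a median of the zero intensity of the $\nu$th process on $[-M,M]$. Put

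$$\theta_{n,p}=\theta+h\sum_\nu c_\nu t_\nu^*.$$

Under the hypotheses of part 4, $-Z(-\,\cdot)$ has the same law as $Z$. Each intensity is then even and we may take $t_\nu^*=0$.

In general, denote the main term of (13) by $\rho(u,\varepsilon)$, and let

$$\Omega(y,\varepsilon)=\int\operatorname{sgn}(y-u)\,\rho(u,\varepsilon)\,du.$$

This function is smooth, $\Omega(-y,-\varepsilon)=-\Omega(y,\varepsilon)$, and $\partial_y\Omega(0,0)=2\omega/\pi$. Its zero near the origin is therefore a smooth odd function $y(\varepsilon)$, whose derivatives are bounded uniformly over our class.

The nondecreasing function $y\mapsto\int\operatorname{sgn}(y-u)\lambda_n(Tu)\,du$ differs from $\Omega$ by $O(e_n)$. Hence $t_1^*/T=y(\varepsilon)+O(e_n)=o(1)$, and

$$ht_1^*=\frac\sigma a\,\varepsilon\,y(\varepsilon)+O(\varepsilon^s+h)=\sum_{1\le j<s/2}b_j\varepsilon^{2j}+O(\varepsilon^s+h).$$

The $b_j$ do not depend on the bandwidth. So the same expansion holds for $ht_\nu^*$, with $\nu\varepsilon^2$ in place of $\varepsilon^2$. Since $\sum c_\nu=1$ and $\sum c_\nu\nu^j=0$ for $1\le j<p$, we obtain (6).

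If $s>2$, the first correction in (15) is

$$\varepsilon Q_1=\frac{w\Delta''}{2a}u^2\,iv_1-\frac{w(g'+rf')}{2(1+r)f}\,u|v|_\omega^2+\frac{\varepsilon(1-r^2)f}6\int(iv\cdot\kappa)^3.$$

For a standard normal $\zeta$, the ratio $E\{|\zeta|H_l(\zeta)\}/E|\zeta|$ equals $1,0,1,0$ for $l=0,1,2,3$. The inversion rule in Lemma A3 then yields

$$\varepsilon P_1(u)=\frac w2\Big\{\frac{g'+rf'}{(1+r)f}-\frac{\Delta''}a\Big\}u^3+\frac{\varepsilon(1-r)}\sigma\Big\{\frac{\int k^3}{6I}(3u-u^3)-\frac{\int kk'^2}{2\int k'^2}\,u\Big\}.$$

Implicit differentiation gives $y'(0)=\int_0^\infty e^{-u^2/2}P_1(u)\,du$. The corresponding integrals of $u$ and $u^3$ are 1 and 2, and $b_1=\sigma y'(0)/a$. This proves (7).

*Step 3: linearizing the median.* For integer $t$ put

$$S_\nu(t)=\sum_{j<t}N_{\nu j}-\sum_{j\ge t}N_{\nu j}.$$

Fix $y$ and take $t=\lfloor t_\nu^*+y\sqrt T\rfloor$, which is $o(T)$. By (17), $\operatorname{var}\{S_\nu(t)-S_\nu(0)\}=O(|t|)=o(T)$. The mean $ES_\nu(t)$ is twice the integral of the intensity from $t_\nu^*$ to $t$. Thus

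$$S_\nu(t)=S_\nu^\circ(0)+2\rho_\nu(0)\,y\sqrt T+o_P(\sqrt T).\tag{18}$$

Let $\tilde t_\nu=(\tilde\theta(h/\nu)-\theta)/h$. On the events of Lemmas A1(a) and A4(a), $S_\nu(t)>0$ implies $\tilde t_\nu<t$, and $S_\nu(t)<0$ implies $\tilde t_\nu\ge t$. Also $S_\nu^\circ(0)=O_P(\sqrt T)$. Applying (18) on arbitrarily wide and fine finite grids of $y$, we find

$$\tilde t_\nu-t_\nu^*=-\frac{S_\nu^\circ(0)}{2\rho_\nu(0)}+o_P(\sqrt T).$$

Put $U_j=\sum_\nu(c_\nu/\nu)N_{\nu j}^\circ$, with $U_j=0$ outside $-M\le j<M$, and let $S=\sum_{j<0}U_j-\sum_{j\ge0}U_j$. Then

$$\frac{\tilde\theta_p-\theta_{n,p}}h=-\frac\pi{2\omega}S+o_P(\sqrt T).\tag{19}$$

*Step 4: the limiting variance.* Let $N_{\nu l}^u$ count the zeros of $u+\xi_\nu$ in $[l,l+1)$. Put $U_l^u=\sum_\nu(c_\nu/\nu)N_{\nu l}^u$ and $\Gamma_l(u)=\operatorname{cov}(U_0^u,U_l^u)$.

The argument for Lemma A1(c) applies jointly to the $p$ processes. Together with (12), it shows that after a shift by $\lfloor Tu\rfloor$ they converge jointly in $C^1$ to $\nu^{-1/2}(u+\xi_\nu)$. Their zero counts converge in distribution by Lemma A2, and have bounded third moments. Hence

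$$\operatorname{cov}(U_{\lfloor Tu\rfloor},U_{\lfloor Tu\rfloor+l})\to\Gamma_l(u).$$

By (17), these covariances are bounded by $C(1+|u|)^{-2}(1+|l|)e^{-c|l|}$. For $u\ne0$ the two terms eventually carry the same sign in $S$. Dominated convergence gives

$$T^{-1}\operatorname{var}S\to V_p=\int\sum_l\Gamma_l(u)\,du,\tag{20}$$

with absolute convergence on the right.

The pair $(\xi_\nu(t),\xi_{\nu'}(t'))$ is nondegenerate unless $(\nu,t)=(\nu',t')$. Indeed, its two kernels have integral one, so they can be proportional only if they are equal. Apply the two-point Rice formulas and integrate over the level $u$. The joint density at $(-u,-u)$ integrates to the density of the difference at zero, so Tonelli's theorem gives

$$\int E(N_{\nu0}^uN_{\nu'l}^u)\,du=1_{\{\nu=\nu',\,l=0\}}\int\rho_\nu+\int_0^1\!\!\int_l^{l+1}J_{\nu\nu'}(t'-t)\,dt'\,dt.$$

The left side is finite by Lemma A4(b) and Fatou's lemma. Since the covariances decay exponentially, $J_{\nu\nu'}(t)$ tends exponentially fast to its value under independence, which is $\int\rho_\nu\rho_{\nu'}$. Subtract this value, sum over $l$, and use $\int\rho_\nu=\nu^{3/2}\omega\sqrt{2/\pi}$. Comparison with (3) gives

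$$V_p=\omega\sqrt{2/\pi}\;\chi_p.\tag{21}$$

*Step 5: positivity.* For a positive integer $L$, tilt the law of $W$ by $\exp\{xW(L)-x^2L/2\}$. This adds $x\psi_\nu$ to $\xi_\nu$, where

$$\psi_\nu(t)=I^{-1/2}\int_0^L\nu k(\nu(t-y))\,dy.$$

Differentiate Rice's formula at $x=0$. Differentiation under the expectation is valid because the counts are square integrable. The shift in $\xi_\nu'$ contributes nothing, since $E|\xi_\nu'(t)+x|$ is smooth and even in $x$. Hence

$$\operatorname{cov}\Big(\sum_{l=0}^{L-1}N_{\nu l}^u,\ W(L)\Big)=\rho_\nu'(u)\int_0^L\psi_\nu=\rho_\nu'(u)\{I^{-1/2}L+O(1)\}.$$

Put $\bar\rho=\sum_\nu(c_\nu/\nu)\rho_\nu$. The Cauchy–Schwarz inequality gives

$$\sum_l\Gamma_l(u)=\lim_{L\to\infty}\frac1L\operatorname{var}\sum_{l=0}^{L-1}U_l^u\ \ge\ \frac{\bar\rho'(u)^2}I.$$

As $\bar\rho(0)=\omega/\pi$ and $\bar\rho(\infty)=0$, we conclude that $V_p>0$.

*Step 6: normality.* Let $S^L$ be $S$ with each $U_j$ replaced by $E(U_j\mid\mathcal F_j^L)$. The summands of $S^{L+1}-S^L$ are $(2L+2)$-dependent. By Lemma A4(c),

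$$\|S-S^L\|_2\le\sum_{l\ge L}\|S^{l+1}-S^l\|_2\le C\sqrt T\sum_{l\ge L}\sqrt{l+1}\,e^{-cl}.\tag{22}$$

For large fixed $L$, therefore, $\operatorname{var}S^L\asymp T$. The summands of $S^L$ are centered and $2L$-dependent, and their absolute third moments sum to $O(T)$ by Lemma A4(b).

For such a sum, the Kolmogorov distance of the standardized law from the normal is at most a constant depending on $L$, times the sum of the absolute third moments, divided by the variance to the power $3/2$ (Chen and Shao 2004, Theorem 2.6). Here this is $O(T^{-1/2})$. Letting $n\to\infty$ and then $L\to\infty$, and using (20) and (22), we obtain

$$S/\sqrt{TV_p}\Rightarrow\mathcal N(0,1).\tag{23}$$

By part 1 and (21), $\chi_pN/(TV_p)\to1$ in probability. Now (5) follows from (19) and (23). ∎

**Proof of Theorem 3.3.** The added condition says that $(nh)^{-s_p/2}=o((h/n)^{1/4})$. By (6), $\theta_{n,p}-\theta=o(h\sqrt T)$, and the assertion about (8) follows from (5).

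If $p=1$, then $t_1^*=o(\sqrt T)$, so $ES_1(0)=o(\sqrt T)$. By (23), $S_1(0)/\sqrt{\chi_1N}\Rightarrow\mathcal N(0,1)$. With probability tending to one, $\theta$ is not a crossing and $S_1(0)$ is the number of crossings below $\theta$ minus the number above it. On that event (9) covers $\theta$ exactly when

$$|S_1(0)|\le N-2l=z\sqrt{\chi_1N}+O(1).$$

Both coverage probabilities thus tend to $1-\alpha$ along every sequence satisfying (A1)–(A3), which is the asserted uniformity. ∎
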